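# Almost Self-Scaled Barrier Functions: Rigidity and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-scaled barrier functionals are known to be weighted log-determinants on symmetric cones. We extend this classification to barriers that are only approximately self-scaled. The *defect* of a logarithmically homogeneous barrier measures how far its Hessians are, at the worst point, from mapping the cone onto its dual. We prove that if the defect is below an absolute constant, then every irreducible part of the cone is either *exactly* symmetric, or smooth and strictly convex. The constant, which we do not compute, depends neither on the dimension nor on the barrier parameter, and the second alternative cannot be removed. As the defect tends to zero, the exceptional parts approach Lorentz cones, and the Hessian at each point approaches that of a weighted log-determinant, which may depend on the point. The convergence is uniform in the dimension. When the cone is symmetric, the error is comparable to the defect.

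**Key words.** self-scaled barriers, symmetric cones, rigidity, JB-algebras, Thompson metric, interior-point methods.

**AMS subject classification.** Primary: 90C25, 52A41. Secondary: 17C65, 46B08.

## 1 Introduction

The long-step interior-point methods of Nesterov and Todd [13] depend on a special kind of barrier. Let $K$ be a regular cone (closed, convex, pointed, with non-empty interior $K^\circ$) in a finite-dimensional real space $E$, and let $K^\sharp\subset E^\sharp$ be its dual. A $\nu$-logarithmically homogeneous self-concordant barrier $F$, with dual barrier $F_\sharp$, is *self-scaled* if for all $x,w\in K^\circ$

$$F''(w)x\in K^{\sharp\circ},\tag{1.1}$$

$$F_\sharp(F''(w)x)=F(x)-2F(w)-\nu.\tag{1.2}$$

The cone is then *symmetric*, that is, homogeneous and self-dual for some inner product.

Hauser [5] proved that such a barrier splits along the irreducible parts $K_i$ of $K$. His main result, [5, Theorem 4.12], classifies the self-scaled barriers that are invariant under the orthogonal group of $K$. The invariance assumption was removed by Hauser and Lim [7], Schmieta [17], and Hauser and Güler [6]. The self-scaled barriers are exactly the functions

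$$F=c_0-\sum_i c_i\ln\det{}_i\tag{1.3}$$

with $c_i\geq1$ for $i\geq1$, where $\det_i$ is the Jordan determinant of $K_i$.

Later work weakened the hypotheses in other ways. Hildebrand [9] characterized weighted log-determinants locally, through the parallelism of their derivatives. Walsh [20] showed that a cone is symmetric as soon as its interior admits an order anti-isomorphism that is homogeneous of degree $-1$. Roelands and Tiersma [16] extended this to infinite dimensions.

Each of these theorems starts from an exact hypothesis. Here we give up (1.2) and self-concordance, and keep only part of (1.1). We say that $F$ has *defect* $\varepsilon(F)\leq\varepsilon$ if

$$F''(w)(w+h)\in K^\sharp\qquad\text{whenever } w\in K^\circ \text{ and } w\pm(1+\varepsilon)h\in K,\tag{1.4}$$

and the same holds for $F_\sharp$ on $K^\sharp$. Our main result, Theorem 4.6, provides an absolute constant $\varepsilon_0>0$ such that the following holds whenever $\varepsilon(F)\leq\varepsilon_0$.

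1. Each irreducible part of $K$ is symmetric, or else smooth and strictly convex.
2. Seen from any $x\in K^\circ$, the non-symmetric parts are close to Lorentz cones. Moreover $F''(x)$ is close to the Hessian of a function (1.3) with positive weights, which may depend on $x$. The errors tend to zero with $\varepsilon(F)$, uniformly over all cones.
3. If $K$ is symmetric, the error lies between two absolute multiples of $\varepsilon(F)$.

Thus an approximate hypothesis on the barrier has an exact consequence for the cone. A non-symmetric irreducible cone with a proper face of dimension at least two has no barrier of defect $\leq\varepsilon_0$, however close it is to a semidefinite cone and however large its dimension. Example 2.5 shows that Lorentz cones, in contrast, can be deformed. The case $\varepsilon(F)=0$ returns the known form (1.3). What is new is the range $0<\varepsilon(F)\leq\varepsilon_0$. The nearest dimension-free result we know is Kitaev's theorem [10] that finite-dimensional approximate $C^*$-algebras are close to exact ones, which we do not use.

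Section 3 proves the first statement. We apply the theorem of [16] to ultraproducts of cones whose defects tend to zero, which is why $\varepsilon_0$ is not explicit. The main task is to get from the limit back to exact statements about the faces of the original cones. Section 4 then treats the barrier.

Several ideas are borrowed. The iteration in Lemma 3.1 follows the pattern of the three-annulus lemma of Simon [18]. Lemma 3.2 adapts the correspondence between extreme vectors and pure states used in [16]. Lemma 3.5 is an auxiliary result in the tradition of the work on modular face lattices by Barker [2] and by Labardini-Fragoso, Neumann-Coto and Takane [11]. The latter also relate parallel classes of faces to rays at infinity. The paraboloid that appears in that lemma is familiar from Vinberg's description of homogeneous cones [19].

We write $x\leq y$ for $y-x\in K$ and $[x,y]$ for order intervals. The pairing of $E$ with $E^\sharp$ is $\langle\cdot\,;\cdot\rangle$. An *extreme vector* is a non-zero vector on an extreme ray. The interior, boundary and dual of a face are taken relative to its span.

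## 2 Background, definitions and an example

### 2.1 Barrier functionals and their defect

**Definition 2.1.** A *barrier functional* with parameter $\nu>0$ is a function $F\in\mathcal C^2(K^\circ)$ with positive definite Hessian such that $F(\tau x)=F(x)-\nu\ln\tau$ for $\tau>0$, and such that $\Phi:=-F'$ maps $K^\circ$ onto $K^{\sharp\circ}$.

All logarithmically homogeneous self-concordant barriers qualify [12]. We abbreviate $x^\sharp:=\Phi(x)$. Homogeneity gives

$$\Phi(\tau x)=\tau^{-1}x^\sharp,\qquad F''(x)x=x^\sharp,\qquad\langle x;x^\sharp\rangle=\nu.\tag{2.1}$$

The dual $F_\sharp(s)=\max_x\{-\langle x;s\rangle-F(x)\}$ is a barrier functional for $K^\sharp$. It satisfies $-F_\sharp'=\Phi^{-1}$ and $F_\sharp''(x^\sharp)=F''(x)^{-1}$.

For $a\in K$ and $h$ in the span of the face generated by $a$, put
$$|h|_a:=\min\{t\geq0:-ta\leq h\leq ta\}.$$
We use the same notation in $E^\sharp$. For $x\in K^\circ$,

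$$|h|_x=\max_q\frac{|\langle h;q\rangle|}{\langle x;q\rangle},\qquad |s|_{x^\sharp}=\max_p\frac{|\langle p;s\rangle|}{\langle p;x^\sharp\rangle},\tag{2.2}$$

where $q$ and $p$ run over the extreme vectors of $K^\sharp$ and $K$. Since $K$ is closed, for $a,y\in K$ we have

$$|h|_{a+sy}\uparrow|h|_a\quad\text{as }s\downarrow0.\tag{2.3}$$

By Dini's theorem this convergence is uniform on compact sets of vectors $h$. Also, if $p\in K$ and $|p|_x=1$, then $|p|_{x+tp}=1/(1+t)$ for $t\geq0$.

**Definition 2.2.** The *defect* $\varepsilon(F)\in[0,\infty]$ is the least $\varepsilon$ such that

$$(1+\varepsilon)^{-1}|h|_x\leq|F''(x)h|_{x^\sharp}\leq(1+\varepsilon)|h|_x\qquad\forall x\in K^\circ,\ h\in E.$$

By (2.1) this agrees with (1.4). We have $\varepsilon(F_\sharp)=\varepsilon(F)=\varepsilon(cF)$ for $c>0$, and self-scaled barriers have defect zero.

The *Thompson metric* $d(x,y)=\ln\max\{|x|_y,|y|_x\}$ is the path metric of the norms $|\cdot|_x$ [15]. Hence $\Phi$ and $\Phi^{-1}$ are $(1+\varepsilon(F))$-Lipschitz for $d$.

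### 2.2 Round cones

**Definition 2.3.** A regular cone $C$ of dimension at least two is *round* if it is strictly convex and smooth. This means that each non-zero boundary point is extreme and is annihilated by only one ray of $C^\sharp$. A *line* of $K$ is the face generated by two non-proportional extreme vectors.

The dual of a round cone is round. Any two distinct extreme rays of a round cone $C$ generate $C$ as a face, and a non-zero element of $C^\sharp$ vanishes on at most one ray of $C$.

**Lemma 2.4.** *Let $C$ be round, and let $n\in C$ and $g\in C^\sharp$ be non-zero with $g(n)=0$. Then $C\cap\{g=1\}$ is the epigraph, in the direction $n$, of an everywhere finite strictly convex function.*

*Proof.* Let $g(h)=1$. If $h+\mathbb Rn$ missed $C^\circ$, separation would give a non-zero element of $C^\sharp$ that vanishes at $n$ and is non-positive at $h$. This is impossible, since such an element is a positive multiple of $g$. As $C$ is closed and pointed, $\{t:h+tn\in C\}$ is therefore a closed half-line. Strict convexity is inherited from $C$. □

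**Example 2.5 (Deformed Lorentz cone).** On $\mathbb R\times\mathbb R^n$, $n\geq2$, let

$$\psi(\tau,\xi)=\tau^2-\|\xi\|^2-\delta\xi_1^4/\tau^2,\qquad K=\{0\}\cup\{\tau>0,\ \psi\geq0\},\qquad F=-\ln\psi.$$

For $\delta>0$ the cone $K$ is round. It is not symmetric, because its base is not an ellipsoid. We claim that for small $\delta$ the function $2F$ is a self-concordant barrier of defect $O(\delta)$.

Fix $x\in K^\circ$ in the slice $\tau=1$. The form $Q(h)=\frac12\psi''(x)[h,h]$ is within $O(\delta)$ of $\tau^2-\|\xi\|^2$, and so defines a Lorentz cone $\Lambda$. By homogeneity, $Q$ and $\psi$ agree to second order at $x$. Along the slice both have second derivative at most $-2\|\cdot\|^2$. For $y\in K\cup\Lambda$ in the slice this gives $\psi'(x)y\geq\psi(x)+\|y-x\|^2$. Hence

$$\ell(y):=\frac{\psi'(x)y}{2\sqrt{\psi(x)}}\geq\|y-x\|,\qquad |\psi(y)-Q(y)|=O(\delta)\|y-x\|^2=O(\delta)\ell(y)^2.$$

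Write $Q=\ell^2-\|\zeta\|^2$ with $\zeta$ linear and $\zeta(x)=0$. Then $K$ lies between two cones $\|\zeta\|\leq(1\pm O(\delta))\ell$, and $K^\sharp$ lies between their duals. So $|\cdot|_x$ and $|\cdot|_{x^\sharp}$ are within factors $1+O(\delta)$ of the corresponding norms for $\Lambda$ and $\Lambda^\sharp$. For the latter norms, $F''(x)=(-\ln Q)''(x)$ is an isometry. This bounds the defect.

Next write $h=tx+h'$ with $h'$ parallel to the slice. Then $F''(x)[h,h]\geq2\|h'\|^2/\psi(x)$. The third derivatives of $F$ and $-\ln Q$ in the direction $h$ differ by $\psi'''(x)[h',h',h']/\psi(x)$, which is $O(\delta)F''(x)[h,h]^{3/2}$. Thus $2F$ is self-concordant.

### 2.3 JB-algebras

We use [1, 4] for JB-algebras and [3] for their finite-dimensional case, the Euclidean Jordan algebras. Let $\mathcal A$ be a JB-algebra with unit $e$ and quadratic representation $U$. A *state* is a positive linear functional with value $1$ at $e$. An *atom* is a positive element of norm one that spans an extreme ray. We need four standard facts.

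**(J1)** The closed subalgebra generated by $e$ and two elements is isometrically isomorphic to a Jordan algebra of self-adjoint operators [4, Theorem 7.2.5]. There $U_bh=bhb$.

**(J2)** An atom $u$ is a projection, and $U_uh=\omega_u(h)u$, where $\omega_u$ is the only state with value $1$ at $u$. In particular $\omega_u$ is pure, that is, an extreme point of the set of states. If $a$ is a projection with $\omega_u(a)=1$, then $u\leq a$. For atoms $u,v$ we have $\omega_u(v)=\omega_v(u)$, and this number equals $1$ only if $u=v$.

**(J3)** If two atoms have sum $a\leq e$, then $a$ is a projection and $\operatorname{span}[0,a]=U_a\mathcal A$ is a *rank two algebra* with unit $a$. This means that it has the form $\mathbb Ra\oplus N$, with $N\neq0$ a Hilbert space and positive cone $\{ta+n:\|n\|\leq t\}$. Its atoms are the elements $(a+n)/2$ with $\|n\|=1$. The following properties can be read off from this model.

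- Every element is $\lambda u+\mu v$ for two atoms with $u+v=a$, and its norm is $\max\{|\lambda|,|\mu|\}$.
- For such $u,v$, the functional $\omega_u+\omega_v$ equals $1$ on all atoms, and $\omega_u$ vanishes on no atom except $v$.
- A non-interior positive element is a multiple of an atom.
- At most one state vanishes at a given non-zero positive element.
- If non-negative multiples of two atoms add up to $a$, both multipliers equal $1$.

**(J4)** In a Euclidean Jordan algebra the atoms are the primitive idempotents, and $\omega_p(h)=\operatorname{tr}(p\circ h)$. Suppose $w$ has norm one and lies in the Peirce $\frac12$-space of an atom $p$. Then $p$, $w$ and $w^2-p$ span a copy of $\mathrm S^{2\times2}(\mathbb R)$, whose rank one projections

$$p(t)=\cos^2t\;p+\sin t\cos t\;w+\sin^2t\;(w^2-p)$$

are atoms of the whole algebra. Any two distinct atoms of a simple algebra lie in such a copy. See [3, Chapter IV].

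The next theorem combines Theorems 1.1 and 1.4 of [16] with the linearity of homogeneous order isomorphisms, due to Noll and Schäffer [14] (see [16, Theorem 2.24]).

**Theorem 2.6 (Roelands–Tiersma).** *Let $\Psi$ be an order anti-isomorphism, homogeneous of degree $-1$, between the open cones of two complete order unit spaces $(\mathcal A,e)$ and $(\mathcal B,\Psi(e))$. Then $\mathcal A$, with its given norm and cone, is a JB-algebra with unit $e$. Moreover $\Psi(y)=\Gamma(y^{-1})$ for a unital linear order isomorphism $\Gamma:\mathcal A\to\mathcal B$.* □

### 2.4 Ultraproducts

In this subsection, and in Lemmas 3.1–3.4 and 4.2–4.4, we consider a sequence of cones $K_j$ with barrier functionals $F_j$ such that $\varepsilon(F_j)\to0$. The dimensions and parameters are arbitrary.

We fix a free ultrafilter on $\mathbb N$ and suppress the index $j$. Thus every vector, face or number stands for a sequence, unless it is called *fixed*. Limits are taken along the ultrafilter, and $\alpha\approx\beta$ means $\lim(\alpha-\beta)=0$. A statement holds *eventually* if the set of indices where it holds belongs to the ultrafilter.

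We often use the following *uniformity principle*. If a statement holds eventually for each sequence of choices, then eventually it holds for all choices at once. To see this, choose a counterexample at every index where one exists.

For $x\in K^\circ$, let $\mathcal A_x$ be the Banach ultraproduct [8] of the spaces $(E,|\cdot|_x)$. Its elements are the classes $\hat h$ of sequences with $|h|_x$ bounded, and $\|\hat h\|=\lim|h|_x$. The classes of bounded sequences in $K$ form a cone, for which $\mathcal A_x$ is a complete order unit space with unit $e=\hat x$. The open cone consists of the classes $\hat y$ with $d(x,y)$ bounded, and its Thompson metric is the limit of $d$. We build $\mathcal A_x^\sharp$ from $(E^\sharp,|\cdot|_{x^\sharp})$ in the same way.

**Lemma 2.7.** *The space $\mathcal A_x$ is a JB-algebra. There is a unital linear order isomorphism $\Gamma:\mathcal A_x\to\mathcal A^\sharp_x$ such that $\widehat{\Phi(y)}=\Gamma(\hat y^{-1})$ whenever $d(x,y)$ is bounded.*

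*Proof.* The Lipschitz constants of $\Phi$ and $\Phi^{-1}$ tend to one. So $\Phi$ induces a bijective Thompson isometry $\Psi$ of the open cones, homogeneous of degree $-1$. For large $\tau$, the equation $d(\tau y,z)=d(\Psi(y)/\tau,\Psi(z))$ reads $|y|_z=|\Psi(z)|_{\Psi(y)}$. Hence $y\leq z$ if and only if $\Psi(z)\leq\Psi(y)$, and Theorem 2.6 applies. □

Everything proved for $(K,F)$ in this setting also holds for $(K^\sharp,F_\sharp)$.

## 3 Decomposition of cones with an almost self-scaled barrier

The goal of this section is Theorem 3.6. In general, extreme vectors need not stay extreme in a limit. Our first step is to show that here they do.

**Lemma 3.1.** *If $x\in K^\circ$ and $p$ is an extreme vector of $K$ with $|p|_x=1$, then $\hat p$ is an atom of $\mathcal A_x$.*

*Proof.* Write $B(z)=[-z,z]$. Fix $\lambda>144$ and put $\theta=3\lambda^{-1/2}<\frac14$. We first show that eventually

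$$B(a+y)\subset B(a+y/\lambda)+\theta B(a+\lambda y)\qquad\forall a\in K,\ y\in K^\circ.\tag{3.1}$$

Take $h\in B(a+y)$ and work in $\mathcal A_{a+y}$, where $t:=\hat y\in[0,e]$. The classes of $a+y/\lambda$ and $a+\lambda y$ are $b^2$ and $w^{-2}$, where

$$b=(e-t+t/\lambda)^{1/2},\qquad w=(e-t+\lambda t)^{-1/2}.$$

By (J1) we may treat $t$ and $\hat h$ as operators. Functional calculus gives $\|b\|,\|w\|\leq1$ and $\|w(e-b)\|\leq\lambda^{-1/2}$. Therefore $-b^2\leq b\hat hb\leq b^2$ and

$$\|w(\hat h-b\hat hb)w\|=\|w(e-b)\hat hw+wb\hat h(e-b)w\|\leq2\lambda^{-1/2}.$$

Choose a representative $h_1\in B(a+y/\lambda)$ of $b\hat hb$. Then $h-h_1\in\theta B(a+\lambda y)$ eventually. The uniformity principle yields (3.1).

Now consider a single index at which (3.1) holds. Let $D=K\cap\{\ell=1\}$ be a compact base of $K$, with a Euclidean norm $\|\cdot\|_2$. Suppose first that $p$ is a multiple of a point $p_0\in D$ that is farthest from some point of the hyperplane $\{\ell=1\}$. Then there is a linear form $g$ with $g(p_0)=0$ and $\|z-p_0\|_2^2\leq g(z)$ on $D$. For $z\in[0,p+sx]$ and $s\leq1$ it follows that

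$$\|z-\ell(z)p_0\|_2^2\leq\ell(z)g(z)=O(s).$$

Let $m_k$ be the largest $|\cdot|_x$-distance from a point of $B(p+\lambda^{-k}x)$ to $\mathbb Rp$. The last estimate shows that $m_k=O(\lambda^{-k/2})$. The constant may depend on the cone and on $p$, but we now eliminate it.

By (3.1), $m_k\leq m_{k+1}+\theta m_{k-1}$ for $k\geq1$. If $m_k>2\theta m_{k-1}$, then $m_{k+1}>m_k/2>2\theta m_k$. So $m_1>2\theta m_0$ would force $m_k\geq2^{1-k}m_1$ for all $k$, contradicting the decay of $m_k$. Hence $m_1\leq2\theta m_0\leq4\theta$. In other words,

$$\min_{\tau\in\mathbb R}|h-\tau p|_x\leq12\lambda^{-1/2}|h|_{p+x/\lambda}\qquad\forall h\in E.\tag{3.2}$$

The closed convex hull of the farthest points is $D$, as one sees by sending the reference point to infinity in each direction. Their closure therefore contains all extreme points of $D$. By continuity, (3.2) holds for every extreme $p$ with $|p|_x=1$.

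Finally, if $0\leq\hat h\leq\hat p$, then $\lim|h|_{p+x/\lambda}\leq1$. By (3.2), $\hat h$ is within $12\lambda^{-1/2}$ of $\mathbb R\hat p$. As $\lambda$ can be arbitrarily large, $\hat h\in\mathbb R\hat p$. □

**Lemma 3.2.** *Let $x\in K^\circ$.*

*i) If $p$ is extreme in $K$ and $|p|_x=1$, then $\langle p;s\rangle/\langle p;x^\sharp\rangle\approx\omega_{\hat p}(\Gamma^{-1}\hat s)$ for all $\hat s\in\mathcal A^\sharp_x$.*

*ii) Every atom of $\mathcal A_x$ is the class of such a vector $p$.*

*iii) The states of $\mathcal A_x$ induced by extreme vectors $q$ of $K^\sharp$ with $\langle x;q\rangle=1$ are exactly the states $\omega_u$, where $u$ is an atom.*

*Proof.* i) For $y\in K^\circ$ put

$$y^+=y+p/|p|_y,\qquad r(y)=\langle p;\Phi(y^+)\rangle/\langle p;\Phi(y)\rangle.$$

Let $u$ be the atom of $\mathcal A_y$ represented by $p/|p|_y$. The functional $\langle p;\cdot\rangle/\langle p;y^\sharp\rangle$ induces a state of $\mathcal A^\sharp_y$. Composing it with the map $\Gamma$ at $y$ gives a state of $\mathcal A_y$, whose value at $u$ we call $\beta\in[0,1]$.

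The classes of $y^+$ and $y^{++}$ are $e+u$ and $e+3u$, with inverses $e-u/2$ and $e-3u/4$. By Lemma 2.7, $r(y)\approx1-\beta/2$ and $r(y)r(y^+)\approx1-3\beta/4$. Hence

$$r(y^+)\approx\frac32-\frac1{2r(y)}.$$

Fix $\rho\in(\frac12,1)$, so that $\frac32-\frac1{2\rho}>\rho$. By the uniformity principle, eventually $r(y)\geq\rho$ implies $r(y^+)\geq\rho$ for all $y$. At such an index, $r(x)\geq\rho$ would give $\langle p;\Phi(x_k)\rangle\geq\rho^k\langle p;x^\sharp\rangle$ for all the iterates $x_k=x+(2^k-1)p$. But $2^kp\leq x_k$, so (2.1) gives $\langle p;\Phi(x_k)\rangle\leq2^{-k}\nu$. This is a contradiction for large $k$. As $\rho$ was arbitrary,

$$r(x)\approx\tfrac12.\tag{3.3}$$

Thus $\beta=1$ at $y=x$, and (J2) identifies the state as $\omega_{\hat p}$.

ii) Let $u$ be an atom, and represent $\Gamma u$ by $s\in K^\sharp$. Choose $p$ attaining $|s|_{x^\sharp}$ in (2.2), with $|p|_x=1$. By i), $\omega_{\hat p}(u)=1$. Hence $\hat p=u$.

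iii) Apply i) and ii) to $F_\sharp$ at $x^\sharp$. A unital order isomorphism preserves atoms and their states. □

For a line $L$ and $a\in L^\circ$, let $\mathcal L_a$ be the ordered ultraproduct of the spaces $(\operatorname{span}L,|\cdot|_a)$.

**Lemma 3.3.** *Let $L$ be a line of $K$ and $a\in L^\circ$. Then $\mathcal L_a$ is a rank two algebra with unit $\hat a$. Every extreme vector $q$ of $K^\sharp$ with $\langle a;q\rangle=1$ induces a pure state of $\mathcal L_a$.*

*Proof.* Let $\Sigma\neq\emptyset$ be the set of points of $L^\circ$ that are sums of two extreme vectors. We first treat $a=p+p'\in\Sigma$. By extremality, $|p|_a=|p'|_a=1$.

Pick $x\in K^\circ$. Using (2.3), choose $y=a+s_0x$ with $s_0>0$ so small that

$$\langle y;q\rangle\leq1+1/j,\qquad|h|_y\geq(1-1/j)|h|_a\quad\forall h\in\operatorname{span}L.$$

The compact sets $[0,a+sx]$ decrease to $[0,a]$ as $s\downarrow0$. So we can next choose $z=a+s_1x$, with $0<s_1<s_0$, such that every point of $[0,z]$ is within $|\cdot|_y$-distance $1/j$ of $[0,a]$.

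Since $a\leq z\leq y$, the space $\mathcal L_a$ embeds isometrically in both $\mathcal A_y$ and $\mathcal A_z$. In each of these, $p$ and $p'$ represent atoms whose sum is at most the unit. By (J3), $[0,\hat a]$ spans rank two algebras $\mathcal S_y\subset\mathcal A_y$ and $\mathcal S_z\subset\mathcal A_z$. Each contains the corresponding copy of $\mathcal L_a$.

The identity of $E$ induces a positive contraction $\imath:\mathcal A_z\to\mathcal A_y$, which is the identity on $\mathcal L_a$. Elements of $[0,\hat a]\subset\mathcal A_z$ have representatives in $[0,z]$. By the choice of $z$, therefore, $\imath(\mathcal S_z)\subset\mathcal L_a$.

Moreover $\imath$ is injective on $\mathcal S_z$. Indeed, let $u,v$ be atoms of $\mathcal S_z$ with $u+v=\hat a$. They are represented by extreme vectors, by Lemma 3.2. By Lemma 3.1, $\imath u$ and $\imath v$ are non-negative multiples of atoms, and their sum is $\hat a$. By (J3) they are two distinct atoms of $\mathcal S_y$. So $\imath$ is injective on $\operatorname{span}\{u,v\}$, and these planes cover $\mathcal S_z$.

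It follows that $\mathcal S_z=\mathcal L_a$. This identification is a unital isometry, and hence an order isomorphism. By Lemma 3.2, $q$ induces a state $\omega_u$ on $\mathcal A_z$. Since $\omega_u(\hat a)=1$, we have $u\in\mathcal S_z$, and the restriction of $\omega_u$ is pure. This proves the lemma for $a\in\Sigma$.

Still assuming $a\in\Sigma$, we claim that each atom $u$ of $\mathcal L_a$ is represented by extreme vectors that lie in $L$. Let $v=\hat a-u$, and let $q_u,q_v\in K^\sharp$ induce $\omega_u,\omega_v$ on $\mathcal A_z$. On the cone of $\mathcal S_z$, the functional $\omega_u+\omega_v$ dominates the norm. So $q_u+q_v$ is eventually positive on $L\setminus\{0\}$. The ratio $q_u/(q_u+q_v)$ then attains its maximum on $L\setminus\{0\}$ at an extreme vector $p''$ with $|p''|_a=1$. This maximum tends to $1$, because $u$ has a representative in $L$. As $\hat p''$ is an atom, $\omega_u(\hat p'')=1$, and so $\hat p''=u$.

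Now let $a\in L^\circ$ be at distance less than $2$ from some $a'\in\Sigma$, in the Thompson metric of $L$. In $\mathcal L_{a'}$, the class $\hat a$ is a combination of two atoms with positive coefficients. By the claim, the distance from $a$ to $\Sigma$ tends to zero. Thus, eventually, no point of $L^\circ$ has distance from $\Sigma$ in $[1,2)$. Since $L^\circ$ is connected, all its points have distance less than $1$ from $\Sigma$.

The preceding argument therefore applies to every $a\in L^\circ$, and gives $a''\in\Sigma$ with $d(a,a'')\approx0$. Then $\mathcal L_a=\mathcal L_{a''}$ with the same unit, and both assertions carry over. □

We now return from the limit to exact statements. Consider the following two properties of a regular cone $K$.

**(P1)** Every line of $K$ is round.

**(P2)** Every extreme vector of $K^\sharp$ vanishes at some non-zero point of every line of $K$.

**Lemma 3.4.** *Eventually, both $K$ and $K^\sharp$ satisfy* (P1) *and* (P2).

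*Proof.* By duality and the uniformity principle, it suffices to treat one sequence of lines $L$ of $K$. We assume in turn that each property eventually fails, and contradict Lemma 3.3. Pick $a_0\in L^\circ$.

*Strict convexity.* Suppose $b\in\partial L$ is non-zero and not extreme. Intersect the face generated by $b$ with a plane through $b$ in its span. Decomposing $b$ along the two edges of this section gives $b=b_1+b_2$, with $b_i\in L$ and $|b_i|_b=1$.

By (2.3), choose $a=b+sa_0$ with $s>0$ such that $|b_i|_a\approx1$. Since $b\in\partial L$, we have $|a-b|_a=1$. So $\hat b\in[0,\hat a]$ is not interior in $\mathcal L_a$, and is thus a multiple of an atom. Both $\hat b_i$ must equal this atom. Then $\|\hat b\|=2$, which is absurd.

*Smoothness.* Suppose $b\in\partial L$ is non-zero and $N=\{g\in L^\sharp:g(b)=0,\ g(a_0)=1\}$ has more than one point. Choose $h\in\operatorname{span}L$ with $\{g(h):g\in N\}=[-1,1]$, and $g_\pm\in N$ with $g_\pm(h)=\pm1$. By compactness, as $s\downarrow0$,

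$$|sh|_{b+sa_0}=\max\Big\{\frac{|g(h)|}{1+g(b)/s}:g\in L^\sharp,\ g(a_0)=1\Big\}\to1.$$

So we can choose $a=b+sa_0$ with $|sh|_a\leq2$ and $|b|_a\geq\frac12$. The functionals $g_\pm/s$ induce states of $\mathcal L_a$ that vanish at $\hat b\neq0$ and differ on the class of $sh$. This contradicts (J3).

*Property* (P2). We may now assume that $L$ is round. Suppose an extreme vector $q$ of $K^\sharp$ is positive on $L\setminus\{0\}$. Take a non-zero $g_1\in\partial L^\sharp$, scaled so that $g_2:=q|_{\operatorname{span}L}-g_1$ also lies in $\partial L^\sharp$. Choose $p_i\in L$ with $g_i(p_i)=0$ and $\langle p_i;q\rangle=\frac12$.

The vectors $p_1,p_2$ are not proportional, so $a=p_1+p_2\in L^\circ$. The functionals $2g_1$ and $2g_2$ induce states of $\mathcal L_a$ with values $0$ and $1$ at $\hat p_1$. Their average is the state induced by $q$, which is therefore not pure. □

The next lemma concerns a single cone and involves no barrier.

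**Lemma 3.5.** *Let $K$ be irreducible, and let $K$ and $K^\sharp$ satisfy* (P1) *and* (P2). *Then $K$ is symmetric or round.*

*Proof.* Assume that $K$ is neither a ray nor round. The letters $p$ and $q$, with or without primes, denote extreme vectors of $K$ and $K^\sharp$ respectively.

*Step 1: every line of $K$ has dimension at least three.* Write $p\sim p'$ if some $q$ is positive on both. To see that this relation is transitive, let $q$ be positive on $p,p'$ and let $q'$ be positive on $p',p''$. We may assume that $q$ and $q'$ generate a line $M$. By (P2), $p'$ vanishes on a third extreme ray of $M$. So $\dim M\geq3$, and $M$ has infinitely many extreme rays. Each of $p,p''$ vanishes on at most one of them, whence $p\sim p''$.

Each $q$ annihilates all equivalence classes but one. The spans of the classes are therefore independent, and irreducibility leaves a single class. So for non-proportional $p,p'$, some $q$ is positive on both. By (P2), their line has a third extreme ray.

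*Step 2: if $p,p'$ are not proportional, then some $q''$ vanishes at $p$ but not at $p'$.* Choose $q,q'$ such that $p$ and $p'$ are linearly independent as functionals on $\operatorname{span}\{q,q'\}$. By (P2), $p$ vanishes at an extreme vector $q''$ of the line generated by $q,q'$. This line is smooth, so $p'$ does not vanish at $q''$.

*Step 3: the extreme vectors form a graph.* Fix $q$ and put

$$G=K\cap\ker q,\qquad W=\operatorname{span}G,\qquad X=\{p:\langle p;q\rangle=1\}.$$

Let $\pi:E\to E/W$ be the quotient map. Let $Y$ and $V$ be the subsets of $E/W$ on which $q=1$ and $q=0$ respectively.

The line generated by distinct $p_0,p_1\in X$ meets $G$ in a single ray $\mathbb R_+n$. By Lemma 2.4 there is a strictly convex function $\psi$ on $\mathbb R$ such that

$$p_0+t(p_1-p_0)+\psi(t)n\in X\qquad\forall t\in\mathbb R.\tag{3.4}$$

Hence $\pi(X)$ is an affine subspace. As $X\cup G$ spans $E$, we get $\pi(X)=Y$.

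Next let $q'$ be non-proportional to $q$, and let $M$ be their line. Let $m\in M^\sharp$ vanish at $q$, with $m(q')=1$, and put $T=\ker m\subset\operatorname{span}M$. By smoothness, the elements of $G$ restrict on $M$ to multiples of $m$. Restriction to $T$ therefore defines a linear map $\alpha_{q'}:E/W\to T^\sharp$.

By (P2), every $p\in X$ restricts to a boundary point of $M^\sharp$. Lemma 2.4, applied to $M^\sharp$ in the direction $m$, gives a finite strictly convex function $\phi_{q'}$ on $\{g\in T^\sharp:g(q)=1\}$ with

$$\langle p;q'\rangle=\phi_{q'}(\alpha_{q'}\pi p)\qquad\forall p\in X.\tag{3.5}$$

The extreme vectors of $K^\sharp$ span $E^\sharp$. So $\pi|_X$ is injective and has a continuous inverse $\sigma:Y\to X$.

*Step 4: $\sigma$ is quadratic.* For $y\in Y$ and $0\neq v\in V$, take $p_0=\sigma(y)$ and $p_1=\sigma(y+v)$. The point in (3.4) is then $\sigma(y+tv)$. By (3.4), the function $t\mapsto\langle\sigma(y+tv);q'\rangle$ is affine exactly when $\langle n;q'\rangle=0$. By (3.5), it is affine exactly when $\alpha_{q'}v=0$.

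Step 2 now shows that the ray $\mathbb R_+n$ depends only on $v$. Call it $n(v)$. Step 2 also shows that the vectors $v$ with a given $n(v)$ form, together with $0$, a subspace. This subspace is the intersection of the kernels of those $\alpha_{q'}$ for which $q'$ annihilates the given ray.

By Step 1, the line through a point of $X$ and an extreme ray of $G$ contains a second point of $X$. So every extreme ray of $G$ is of the form $n(v)$. There are at least two such rays. Indeed, $G=\{0\}$ would make $K$ a ray. If $G$ were a ray, all of $X$ would lie in the line through $G$ and one point of $X$, and $K$ would be round.

Given $v\neq0$, we can thus choose $w$ with $n(w)\neq n(v)$. The rays $n(v),n(w),n(v+w)$ are then distinct. Being extreme, they are linearly independent.

Let $\Theta$ be the third derivative, at any point, of a mollification of $\sigma$. By (3.4), $\Theta(v,v,\cdot)$ takes values in $\operatorname{span}n(v)$, and likewise for $w$ and $v+w$. In the identity

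$$\Theta(v+w,v+w,v)=\big[\Theta(v,v,v)+2\Theta(v,v,w)\big]+\Theta(w,w,v),$$

the left side, the bracket and the last term must therefore all vanish. Exchanging $v$ and $w$ gives $\Theta(v,v,w)=0$. Hence $\Theta(v,v,v)=0$ for every $v$. So all mollifications of $\sigma$, and thus $\sigma$ itself, are polynomials of degree at most two.

For any $c\in X$ we can now write

$$\sigma(\pi c+v)=c+\ell(v)+Q(v,v),\qquad E=\mathbb Rc\oplus\ell(V)\oplus W,$$

with $\ell$ linear and $Q$ symmetric bilinear with values in $W$. For $\lambda>0$ and $w\in V$, define linear maps that fix $W$ pointwise by

$$\gamma_\lambda:\ c\mapsto\lambda^2c,\quad\ell(v)\mapsto\lambda\ell(v);\qquad\quad\tau_w:\ c\mapsto\sigma(\pi c+w),\quad\ell(v)\mapsto\ell(v)+2Q(v,w).$$

They permute the extreme rays of $K$, so they are automorphisms of $K$. Also $\det\tau_w=1$.

*Step 5: $K$ is symmetric.* Let $x\in K^\circ$, and let $c$ be extreme with $|c|_x=1$. By (2.2) there is a $q$ with $\langle c;q\rangle=\langle x;q\rangle=1$. For this $q$ we have $x-c\in G$, so $\gamma_\lambda x=x+(\lambda^2-1)c$. Every element of $K$ is a finite sum of extreme vectors, so the orbit of $x$ contains $x+K$. Any $x,y\in K^\circ$ thus lie in the orbit of $x+y$, and $K$ is homogeneous.

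Let $f$ be the logarithm of the characteristic function of $K$. Its Hessian is positive definite, $s:=-f'(x)\in K^{\sharp\circ}$, and $f\circ\gamma=f-\ln|\det\gamma|$ for every automorphism $\gamma$ [3, §I.3]. Consider any $q$ and any $c\in X$ with $x-c\in W$. Differentiating $f(\tau_wx)=f(x)$ at $w=0$ shows that $s$ annihilates $\ell(V)$. Therefore

$$-f'\big(x+(\lambda^2-1)c\big)=s\circ\gamma_\lambda^{-1}=s+(\lambda^{-2}-1)\langle c;s\rangle q.$$

Differentiating at $\lambda=1$ gives $f''(x)c=\langle c;s\rangle q$.

Every extreme ray of $K$ contains such a $c$, by the previous paragraph. Every extreme ray of $K^\sharp$ contains such a $q$: normalize $\langle x;q\rangle=1$ and take $c=\sigma(\pi x)$. Hence $f''(x)K=K^\sharp$, and $K$ is self-dual for the inner product $f''(x)$. □

**Theorem 3.6 (Decomposition).** *There is an absolute constant $\varepsilon_0>0$ with the following property. If a regular cone has a barrier functional of defect at most $\varepsilon_0$, then each of its irreducible parts is symmetric or round.*

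*Proof.* Otherwise there is a sequence of counterexamples whose defects tend to zero. By Lemma 3.4, one of them satisfies (P1) and (P2) together with its dual. These properties pass to direct summands, and Lemma 3.5 gives a contradiction. □

## 4 Classification of almost self-scaled barrier functionals

We now compare $F$ with a weighted log-determinant at each point. Suppose that the irreducible parts $K_i\subset E_i$ of $K$ are symmetric or round. Write $h_i$ for the component of $h$ in $E_i$. Let $r_i$ be the rank of $K_i$ if it is symmetric, and let $r_i=2$ otherwise. For $x\in K^\circ$, the vector $x_i$ is a sum of $r_i$ extreme vectors of $|\cdot|_x$-norm one. In the round case, any plane through $x_i$ in $E_i$ supplies such a decomposition.

**Definition 4.1.** The *model of $F$ at* $x\in K^\circ$ is the function

$$F_x=-\sum_ic_i\ln\det{}_i,\qquad c_i=c_i(x):=\langle x_i;x^\sharp\rangle/r_i,$$

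on the interior of the symmetric cone $\Omega_x=\bigoplus_i\Omega_i$ defined as follows. If $K_i$ is symmetric, then $\Omega_i=K_i$ and $\det_i$ is its Jordan determinant. Otherwise, for $h\in E_i$ put

$$t(h)=\frac{\langle h;x^\sharp\rangle}{c_i},\qquad\bar h=h-\frac{t(h)}2x_i,\qquad\det{}_ih=\frac{t(h)^2}4-\frac{\langle\bar h;F''(x)\bar h\rangle}{2c_i},$$

and let $\Omega_i$ be the Lorentz cone $\{t\geq0,\ \det_i\geq0\}$.

Write $|\cdot|^\Omega_x$ for the norm at $x$ defined by the order of $\Omega_x$. The *model error* is

$$\Delta(F):=\sup_{x\in K^\circ}\ \max_{|h|_x=1}\ \max\Big\{\big||h|^\Omega_x-1\big|,\ \big|F''(x)h-F_x''(x)h\big|_{x^\sharp}\Big\}.$$

Note that $\sum_ir_ic_i=\nu$. The next three lemmas use the setting of §2.4, where the models are eventually defined by Theorem 3.6. We fix a sequence $x\in K^\circ$ and write $H=F''(x)$. We call an extreme vector $p$ *normalized* if $|p|_x=1$, and then put $c(p)=\langle p;x^\sharp\rangle$.

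**Lemma 4.2.** *Let $p,p'$ be normalized extreme vectors. If $\omega_{\hat p}(\hat p')>0$, then $c(p)/c(p')\approx1$. If $p\in K_i$, then $c(p)/c_i\approx1$.*

*Proof.* On $[0,1]^2$ consider

$$g(s,t)=\frac{F(x)-F(x+sp+tp')}{c(p)+c(p')},\qquad\text{and let}\quad\gamma=\lim\frac{c(p)}{c(p)+c(p')}.$$

Put $y=e+s\hat p+t\hat p'$. By Lemmas 2.7 and 3.2 and the uniformity principle, the gradient of $g$ converges uniformly to

$$\big(\gamma\,\omega_{\hat p}(y^{-1}),\ (1-\gamma)\,\omega_{\hat p'}(y^{-1})\big).$$

This smooth field is therefore a gradient. Equality of mixed derivatives at the origin gives $\gamma\,\omega_{\hat p}(\hat p')=(1-\gamma)\,\omega_{\hat p'}(\hat p)$. If $\omega_{\hat p}(\hat p')>0$, then (J2) yields $\gamma=\frac12$. This is the first assertion.

Now let $p,p'\in K_i$. There is an atom $u$ with $\omega_u(\hat p)>0$ and $\omega_u(\hat p')>0$. If $K_i$ is symmetric, (J4) provides a primitive idempotent whose trace products with $p$ and $p'$ are at least $\frac12$. If $K_i$ is round, then $\dim E_i\geq3$. So $\operatorname{span}[0,\hat x_i]$ is a rank two algebra with infinitely many atoms, and all but at most two of them will do.

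By Lemma 3.2, $u$ is represented by a normalized extreme vector. Two applications of the first assertion give $c(p)/c(p')\approx1$, and this is uniform in $p,p'\in K_i$. Finally, $c_i$ is an average of $r_i$ such numbers $c(p')$. □

Lemma 2.7 controls the values of $\Phi$, but says nothing about its derivative at a single point. The next lemma supplies this control.

**Lemma 4.3.** *If $p$ is a normalized extreme vector and $|h|_x$ is bounded, then $\langle p;Hh\rangle/c(p)\approx\omega_{\hat p}(\hat h)$.*

*Proof.* The map $H$ induces a unital surjective isometry $\hat H:\mathcal A_x\to\mathcal A_x^\sharp$. So $\alpha=\Gamma^{-1}\hat H$ is a unital order automorphism of $\mathcal A_x$. By Lemma 3.2, for every normalized extreme vector $p_1$,

$$\langle p_1;Hh\rangle/c(p_1)\approx\omega_{\hat p_1}(\alpha\hat h).\tag{4.1}$$

Consider the continuous function

$$\kappa(y)=\frac{\langle p;F''(y)p\rangle}{|p|_y\langle p;y^\sharp\rangle},\qquad y\in K^\circ.$$

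Represent the atom $\alpha\hat p$ by a normalized extreme vector $p'$. Then $\kappa(x)\approx\omega_{\hat p}(\hat p')\in[0,1]$. If this limit is positive, Lemma 4.2 and (4.1) give

$$\langle p';Hp\rangle/c(p)\approx1,\qquad\lim\langle p';Hp'\rangle/c(p)\leq1.$$

The Cauchy–Schwarz inequality for $H$ then forces $\kappa(x)\approx1$.

The same argument applies at every base point. Thus, eventually, $\kappa$ takes no value in $[\frac13,\frac23]$. If $\kappa(x)\approx0$, then $\kappa<\frac13$ on all of the connected set $K^\circ$. In that case

$$r(x)=\exp\Big(-\int_0^1\frac{\kappa(x+tp)}{1+t}\,dt\Big)\geq2^{-1/3},$$

contrary to (3.3). Hence $\omega_{\hat p}(\alpha\hat p)=1$. By (J2), $\omega_{\hat p}\circ\alpha=\omega_{\hat p}$, and (4.1) finishes the proof. □

**Lemma 4.4.** $\Delta(F)\approx0$.

*Proof.* Let $|h|_x=1$, and let $p\in K_i$ be a normalized extreme vector. Since $p\leq x_i$, we have $\omega_{\hat p}(\hat h)=\omega_{\hat p}(\hat h_i)$. By (2.2) and Lemmas 4.2 and 4.3, it suffices to prove that

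$$|h_i|_x^\Omega\approx|h_i|_x\qquad\text{and}\qquad(-\ln\det{}_i)''(x_i)[p,h_i]\approx\omega_{\hat p}(\hat h_i).$$

If $K_i$ is symmetric, the norms coincide. The Hessian is the trace form of the Jordan structure with unit $x_i$. The functional $h\mapsto\operatorname{tr}(p\circ h_i)$ induces a state with value $1$ at $\hat p$, which must be $\omega_{\hat p}$.

Otherwise $K_i$ is round. Write $h_i=\lambda p_1+\mu p_2$, where $p_1,p_2$ are normalized extreme vectors with sum $x_i$. Then $|h_i|_x=\max\{|\lambda|,|\mu|\}$. Put $b(k,l)=\langle k;Hl\rangle/c_i$. Lemmas 4.2 and 4.3 give $t(p_k)\approx1$ and $b(p_k,p_l)\approx\delta_{kl}$. Hence

$$t(h_i)\approx\lambda+\mu,\qquad b(\bar h_i,\bar h_i)\approx\tfrac12(\lambda-\mu)^2,\qquad b(x_i,\bar h_i)\approx0.$$

The eigenvalues of $h_i$ in $\Omega_i$, relative to $x_i$, are $\frac12t(h_i)\pm(\frac12b(\bar h_i,\bar h_i))^{1/2}$. They are asymptotically $\lambda$ and $\mu$, which gives the first relation. For the second, $t(p)\approx1$ and Lemma 4.3 yield

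$$(-\ln\det{}_i)''(x_i)[p,h_i]=\tfrac12t(p)t(h_i)+b(\bar p,\bar h_i)\approx\tfrac12t(h_i)+b(p,\bar h_i)\approx\omega_{\hat p}(\hat h_i).\qquad\square$$

On a symmetric cone, a small model error improves itself. The next lemma concerns a single barrier, and all implied constants in it are absolute.

**Lemma 4.5.** *There is an absolute constant $C_1$ such that, if $K$ is symmetric and $\Delta(F)\leq\frac14$, then*

$$\tfrac14\varepsilon(F)\leq\Delta(F)\leq C_1\big(\varepsilon(F)+\Delta(F)^2\big).$$

*Proof.* Write $\varepsilon=\varepsilon(F)$, $\Delta=\Delta(F)$ and $\delta=\varepsilon+\Delta^2$. Fix $x\in K^\circ$, and put $H=F''(x)$ and $H_0=F_x''(x)$. The map $H_0$ is an order isomorphism, and $(1-\Delta)x^\sharp\leq H_0x\leq(1+\Delta)x^\sharp$. So $|Hh|_{x^\sharp}$ lies between $(1-2\Delta)|h|_x$ and $(1+2\Delta)|h|_x$. This gives $\varepsilon\leq4\Delta\leq1$.

For the upper bound, use the Jordan structure with unit $e=x$ and norm $|\cdot|=|\cdot|_x$. Let $M_h$ denote multiplication by $h$, and put

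$$S=H_0^{-1}H-I,\qquad z=Se,\qquad N=S-M_z.$$

Then $\|S\|\leq\Delta/(1-\Delta)\leq\frac13$ and $Ne=0$. The operator $N$ is self-adjoint for $H_0$, which is the trace form with weight $c_i$ on $E_i$. We show in turn that $N$ and $z$ are $O(\delta)$.

The operator $R=U_{(e+z)^{-1/2}}(I+S)$ fixes $e$ and satisfies $|Rh|=|Hh|_{x^\sharp}$. Hence $\|R^{\pm1}\|\leq1+\varepsilon$. Expanding gives $R^{\pm1}=I\pm N+O(\Delta^2)$.

Let $p$ be an atom and $0\leq h\leq e$. From $|e-2h|\leq1$ we get $\omega_p(R^{\pm1}h)\geq-\varepsilon/2$. If $h$ lies in the Peirce $0$-space of $p$, then $\omega_p(h)=0$, and the two signs together give $\omega_p(Nh)=O(\delta)$. Taking $h=e-p$ shows that $\omega_p(Np)=O(\delta)$ for every atom $p$.

Next let $w$ and $p(t)$ be as in (J4). The function $\operatorname{tr}(p(t)\circ Np(t))$ is a trigonometric polynomial of degree at most four, and it is $O(\delta)$ for all $t$. So its derivative at $0$, which equals $2\omega_p(Nw)$, is also $O(\delta)$. The Peirce projections have norm at most $2$, and $|k|=\max_p|\omega_p(k)|$. We conclude that $\|N\|=O(\delta)$. This holds at every base point.

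To estimate $z$, fix an atom $p\in K_i$ and put $\Lambda(g)=\ln\langle gp;\Phi(ge)\rangle$, for $g$ in the identity component of $\operatorname{Aut}(K)$. Associativity of the trace form gives

$$\frac d{dt}\Big|_{t=0}\Lambda(\exp tM_h)=\frac{\omega_p(h+z\circ h)-\omega_p(h+Sh)}{\omega_p(e+z)}=-\frac{\omega_p(Nh)}{\omega_p(e+z)}=O(\delta)|h|.$$

The same computation applies at the base point $ge$, with the Jordan structure transported by $g$. Integrating, $\Lambda(g\exp M_h)-\Lambda(g)=O(\delta)$ for all $g$ and all $|h|\leq1$.

Let $p'$ be another atom in $K_i$, and take a copy of $\mathrm S^{2\times2}(\mathbb R)$ containing $p$ and $p'$, with unit $a$. For $h$ in this copy, $\exp M_h$ fixes $e-a$ and acts on the copy by $X\mapsto\exp(h/2)X\exp(h/2)$. The matrices $\exp(h/2)$ with $|h|\leq1$ form a compact generating set of $\mathrm{GL}_2^+(\mathbb R)$, closed under inversion. By Baire's theorem, every plane rotation is a product of an absolutely bounded number of them.

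So a product $g$ of boundedly many maps $\exp M_h$, $|h|\leq1$, satisfies $ge=e$ and $gp=p'$. It follows that $\omega_p(z)-\omega_{p'}(z)=O(\delta)$. Thus the eigenvalues of $z_i$ differ by $O(\delta)$. Their sum is zero, because

$$r_ic_i=\langle x_i;x^\sharp\rangle=c_i(r_i+\operatorname{tr}z_i).$$

Hence $|z|=O(\delta)$ and $\|S\|=O(\delta)$. Finally, $|Hh-H_0h|_{x^\sharp}=|Sh|_{e+z}\leq\frac32\|S\|\,|h|$. □

We can now assemble the main theorem.

**Theorem 4.6 (Classification of Almost Self-Scaled Barriers).** *There are absolute constants $\varepsilon_0>0$ and $C$, and a function $\eta$ on $[0,\varepsilon_0]$ with $\eta(0)=\lim_{\varepsilon\to0}\eta(\varepsilon)=0$, with the following property. Let $K$ be a regular cone of any finite dimension, and let $F$ be a barrier functional for $K$, with any parameter, such that $\varepsilon(F)\leq\varepsilon_0$. Then:*

*i) every irreducible part of $K$ is symmetric or round;*

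*ii) $\Delta(F)\leq\eta(\varepsilon(F))$;*

*iii) if $K$ is symmetric, and in particular if no irreducible part of $K$ is round, then*

$$\tfrac14\varepsilon(F)\leq\Delta(F)\leq C\varepsilon(F).$$

*Proof.* Part i) is Theorem 3.6. Let $\eta(\varepsilon)$ be the supremum of $\Delta(F)$ over all cones and all barrier functionals of defect at most $\varepsilon$. This function is non-decreasing. If it did not tend to zero, there would be a sequence contradicting Lemma 4.4. This proves ii).

Now decrease $\varepsilon_0$ until $\eta(\varepsilon_0)\leq\min\{\frac14,\frac1{2C_1}\}$. Lemma 4.5 then gives iii) with $C=2C_1$. □

**Corollary 4.7.** *Let $K$ be irreducible and not round, and let $F$ be a barrier functional with parameter $\nu$ and defect $\varepsilon\leq\varepsilon_0$. Then $K$ is symmetric, of rank $r$ say, and $F_0=-\frac\nu r\ln\det$ satisfies*

$$(1-2C\varepsilon)F''(x)\preceq F_0''(x)\preceq(1+2C\varepsilon)F''(x)\qquad\forall x\in K^\circ.$$

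*Proof.* Here the model is $F_0$ at every point, up to an additive constant. The operator $I-F''(x)^{-1}F_0''(x)$ has $|\cdot|_x$-norm at most $(1+\varepsilon)C\varepsilon\leq2C\varepsilon$. This bounds its eigenvalues. □

**Corollary 4.8.** *If $\varepsilon(F)=0$, and in particular if $F$ is self-scaled, then $K$ is symmetric and $F$ has the form* (1.3) *with constant positive weights.*

*Proof.* We have $\Delta(F)=0$. The norm $|\cdot|_x$ and the point $x$ determine the cone, so $K=\Omega_x$. Applying $F''(x)=F_x''(x)$ to $x$ gives $F'(x)=-\sum_ic_i(x)(\ln\det_i)'(x)$. Differentiating this, and using $F''(x)=F_x''(x)$ once more, shows that each $c_i$ has zero derivative. □

Corollary 4.8 is the form obtained in [5, 6, 7, 17]. Indeed, $-\ln\det_i$ is a positive multiple of the logarithm of the characteristic function of $K_i$, up to an additive constant.

**Remark 4.9.** Neither qualification in Theorem 4.6 can be removed by decreasing $\varepsilon_0$. Example 2.5 gives non-symmetric round cones of arbitrarily small defect in every dimension from three on. The weights must also be allowed to vary on reducible cones. On $\mathbb R_+^2$, take

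$$F(x)=-\ln x_1-\ln x_2+\frac1{2\delta}\sin\Big(\delta\ln\frac{x_1}{x_2}\Big).$$

Its weights $1\mp\frac12\cos(\delta\ln(x_1/x_2))$ sweep out $[\frac12,\frac32]$. Yet $x_ix_k\,\partial_i\partial_kF=c_i\delta_{ik}+O(\delta)$, so $\Delta(F)$ and $\varepsilon(F)$ are $O(\delta)$.

Two questions remain open here. The first is to find an explicit value for $\varepsilon_0$. The second is whether the linear bound in Theorem 4.6 iii) persists when $K$ has non-symmetric round parts.
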